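# The Optimal Trade-off Between Budget and Error Probability in Best Arm Identification for Stochastic Rising Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Stochastic Rising Bandit (SRB), the mean reward of each arm is a non-decreasing concave function of its number of pulls. We study fixed-budget Best Arm Identification (BAI) with $K$ arms and budget $T$, when the $n$-th increment of every arm is at most $cn^{-\beta}$. Mussi et al. (2024) showed that a budget of order $B=\sum_i(c/\Delta_i)^{1/(\beta-1)}$ is necessary, where the $\Delta_i$ are the gaps. Their guarantees need a budget that can be larger by a power of $K$, and they left the trade-off between budget and error probability open. We determine this trade-off in the minimax sense, up to constants depending on $\beta$. The optimal error exponent is
$$\frac{T}{\sigma^2H_2\log K}\,\min\Big\{1,\Big(\frac{T}{B\log K}\Big)^2\Big\},$$
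where $\sigma$ is the noise level and $H_2$ is the usual complexity index. If $\beta$ is known, our algorithm attains this exponent for all $T\gtrsim K+B$. With no knowledge of the instance, it does so for all $T\gtrsim K+(\log\log K\cdot\log\log\log K)^{1/\beta}B$. We prove matching lower bounds for the exponent and for both thresholds.

## 1 Introduction

In fixed-budget BAI (Audibert et al., 2010), a learner distributes $T$ pulls among $K$ arms and then names the arm it believes to be best. In an SRB (Metelli et al., 2022), arms improve as they are pulled, so an arm may look poor either because of noise or because it has not yet matured. A guarantee for this problem therefore has two parts: the smallest budget at which it applies, and the rate at which the error probability decays beyond that budget.

Mussi et al. (2024) proved a lower bound for each part. Their algorithm R-SR matches the bound on the error probability, but its guarantee starts at a budget far above the other bound. They asked for an algorithm that balances the two.

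**Motivating Example.** Suppose that $K$ learning algorithms share a training budget and their validation scores are noisy. Successive halving splits the budget evenly among about $\log_2K$ elimination phases. If only one phase involves a hard decision, that phase receives a $1/\log_2K$ share of the budget and may discard a slow learner. The slopes of the learning curves can indicate which phase needs more time, but slopes are harder to estimate than levels. Our results quantify how much budget the slopes save and how much confidence this costs.

**Original Contributions.** Write $L=\lceil\log_2K\rceil$.

- We give an algorithm, R-EH, that attains the exponent in the abstract (Section 4). It needs no knowledge of the instance. It has the exponent of R-SR from a budget of order $LB$ onwards, and its guarantee extends down to $(\log\log K\cdot\log\log\log K)^{1/\beta}B$, or down to $B$ when $\beta$ is known. With equal gaps, the guarantee of R-SR needs a budget of order $(KL)^{1/(\beta-1)}LB$.
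- We prove that the exponent and both thresholds are optimal (Section 5). In particular, at $T\asymp B$ the best exponent is $T/(\sigma^2H_2L^3)$. The two lower bounds of Mussi et al. therefore cannot be attained together by an algorithm that does not know $c$.

All proofs are in Appendix A.

## 2 Problem Formulation

**Stochastic Rising Bandits.** There are $K\ge2$ arms. The $n$-th pull of arm $i$ returns $x_{i,n}$, equal to $\mu_i(n)\in[0,1]$ plus noise. Given the past, the noise is centered and $\sigma^2$-subgaussian. Let $\gamma_i(n)=\mu_i(n+1)-\mu_i(n)$. We use the two assumptions of Mussi et al. (2024).

**Assumption 2.1 (Rising and concave).** For all $i$ and $n$, $\gamma_i(n)\ge\gamma_i(n+1)\ge0$.

**Assumption 2.2 (Polynomial increments).** There are $c>0$ and $\beta>1$ such that $\gamma_i(n)\le cn^{-\beta}$ for all $i$ and $1\le n\le T$.

**Learning Problem.** The optimal arm $i^*$ is the maximizer of $\mu_i(T)$, assumed unique. Put $\mu^*=\mu_{i^*}(T)$ and $\Delta_i=\mu^*-\mu_i(T)$, and order the positive gaps as $\Delta_{(2)}\le\dots\le\Delta_{(K)}$. An algorithm pulls arm $i$ a total of $N_{i,T}$ times and recommends an arm $\hat I$. Its error probability and expected simple regret are
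$$e_T=\mathbb P(\hat I\ne i^*),\qquad r_T=\mu^*-\mathbb E\big[\mu_{\hat I}(N_{\hat I,T})\big].$$

**Complexity Indices.** Let $p=1/(\beta-1)$, so that $1/\beta=p/(1+p)$. Define
$$H_{1,\eta}=\sum_{i\ne i^*}\Delta_i^{-\eta},\qquad H_2=\max_{i\ge2}\,i\,\Delta_{(i)}^{-2},\qquad B=c^pH_{1,p},$$
$$L=\lceil\log_2K\rceil,\qquad \ell=\max\{e,\ln L\},\qquad \Psi=\frac{T}{\sigma^2LH_2}\min\Big\{1,\Big(\frac{T}{LB}\Big)^2\Big\}.$$
The letter $C$ denotes a positive constant that may change from line to line. It depends only on $\beta$ and stays bounded when $\beta$ ranges over a compact subset of $(1,\infty)$.

## 3 Estimators

For an arm with at least $3n$ pulls, we use two consecutive block averages and their difference quotient:
$$Y_i(n)=\frac1n\sum_{l=n+1}^{2n}x_{i,l},\qquad \hat\mu_i(n)=\frac1n\sum_{l=2n+1}^{3n}x_{i,l},\qquad \hat\gamma_i(n)=\frac{\hat\mu_i(n)-Y_i(n)}{n}.$$
We call $\hat\mu_i(n)$ the *level* and $\hat\gamma_i(n)$ the *slope*. Let $\bar\mu_i(n)$ and $\bar\gamma_i(n)$ be their noiseless versions, obtained by replacing $x_{i,l}$ with $\mu_i(l)$.

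Windowed estimators of this kind are due to Metelli et al. (2022), who extrapolate the slope linearly. Using both assumptions together gives a bound on the remaining growth that does not involve $T$.

**Lemma 3.1.** Under Assumptions 2.1 and 2.2, if $3n\le T$, then $0\le\bar\gamma_i(n)\le cn^{-\beta}$ and
$$0\le\mu_i(T)-\bar\mu_i(n)\le(1+p)\big(c^p\,\bar\gamma_i(n)\big)^{1/(1+p)}\le(1+p)\,c\,n^{-1/p}.$$

## 4 Phase-Based Algorithm: Rising Extendable Halving

Rising Extendable Halving (R-EH) follows the halving scheme of Karnin et al. (2013). It extends a phase when the observed slopes leave open the possibility that the optimal arm is about to be rejected.

The exponent $\beta$ is an optional input:

- If $\beta$ is given, set $\mathcal P=\{p\}$ and $\phi(q)=1$.
- Otherwise, set $\mathcal P=(0,\infty)$ and $\phi(q)=(\ell\ln\ell)^{q/(1+q)}$.

**Phases and Records.** For $r=1,\dots,L$, let
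$$k_r=2^{L+1-r},\qquad N_r=\frac{T}{24Lk_r}.$$
Phase $r$ has $\min\{K,k_r\}$ active arms. It visits the *checkpoints* $n=2^t\lceil N_r\rceil$, $t=0,1,\dots$, in order until it stops. The *cut-off* at a checkpoint is the $(k_r/2+1)$-th largest level among the active arms. Each checkpoint produces a *record* $(n_r,M_r,s_r,v_r)$, in which:

- $n_r$ is the checkpoint;
- $M_r$ and $s_r$ are the largest level and the largest slope among the active arms;
- $v_r$ is the largest cut-off seen so far in the run, including the current one.

A *list* is a sequence of records from increasing phases, indexed by phase. Its *cost* is $\sum_mk_mn_m$.

**Tests.** Extensions are decided by tests $j=0,1,\dots,\lfloor\log_2(2L)\rfloor$. Each has a scale $\tau_j$, a fund $F_j$ and an allowance $G_j(q)\le\tau_j$:
$$\tau_j=\frac T{2^j},\qquad F_j=\frac{T}{48(j+1)^2},\qquad G_0(q)=\frac{T}{\phi(q)},\qquad G_j(q)=\tau_j\quad(j\ge1).$$
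A checkpoint $n$ of phase $r$ is *low* if $n\le\ell N_r$, and *high* otherwise. Test $0$ watches the high checkpoints. The tests with $2\le2^j\le\ell$, called *low tests*, watch the low checkpoints. The remaining tests watch all checkpoints.

Consider a list whose last record is from phase $r$. A *$j$-witness* for it is a triple $(z,A,q)$ with $z>v_r$, $A>0$ and $q\in\mathcal P$ such that
$$z\ge2M_r-v_r,\tag{W1}$$
$$(z-v_r)^{1+q}\le As_r,\tag{W2}$$
$$A\sum_mk_m(z-v_m)^{-q}\le G_j(q),\tag{W3}$$
$$s_m\le A^{1/q}n_m^{-1-1/q}+\frac{k_m(z-v_m)}{4\tau_j}\quad\text{for every record $m$ of the list.}\tag{W4}$$

The triple is a guess of $(\mu^*,c^p,p)$, with some slack. By (W1), the guessed optimum lies above the current levels. By (W2), an arm at the cut-off could still climb to it, in the sense of Lemma 3.1. By (W3), the guessed value of $B$ fits the allowance. By (W4), the guess is compatible with the recorded slopes.

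> **Algorithm 1: R-EH.** Input: $T$, $K$, and optionally $\beta$.
>
> 1. Make all arms active and give each test an empty list.
> 2. For $r=1,\dots,L$, set $n=\lceil N_r\rceil$ and proceed as follows.
>    - (a) Pull each active arm until it has at least $3n$ pulls in total. Compute the current record.
>    - (b) Each test $j$ that watches this checkpoint forms a *candidate list*: its stored records from phases before $r$, followed by the current record. If the candidate has a $j$-witness and cost at most $F_j$, the test *accepts* and stores the candidate as its list.
>    - (c) If some test accepted, double $n$ and return to (a). Otherwise keep the $k_r/2$ active arms with the largest levels and end the phase.
> 3. Spend the remaining budget on the surviving arm and recommend it.

**Bounds on the Error Probability and Simple Regret of R-EH.** Let $D_r=\Delta_{(k_r/2+1)}$. The first bound uses only Assumption 2.1 and covers budgets at which no extension is needed. It is a routine noisy version of the argument of Jamieson and Talwalkar (2016).

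**Theorem 4.1.** Let Assumption 2.1 hold and let $T\ge96K$. If $\mu^*-\bar\mu_{i^*}(\lceil N_r\rceil)\le D_r/2$ for all $r$, then R-EH satisfies
$$e_T\le8KL\exp\Big(-\frac{T}{6144\,\sigma^2LH_2}\Big).$$

Under Assumption 2.2, Lemma 3.1 shows that the hypothesis holds when $T\ge CLc^p\max_{i\ge2}i\Delta_{(i)}^{-p}$. With equal gaps, this is of order $LB$. Our main result also covers smaller budgets.

**Theorem 4.2 (Main theorem).** Let Assumptions 2.1 and 2.2 hold. Suppose that $T\ge96K$ and
$$T\ge C\phi(p)B=\begin{cases}CB&\text{if $\beta$ is given,}\\ C(\ell\ln\ell)^{1/\beta}B&\text{otherwise.}\end{cases}$$
Then R-EH satisfies
$$e_T\le8KL\exp(-\Psi/C),\qquad r_T\le e_T+c\,(T/2)^{1-\beta}.$$
If $\sigma=0$, then $e_T=0$.

For comparison, Mussi et al. (2024, Section 5) prove that R-SR has an exponent of order $T/(\sigma^2LH_2)$, with prefactor $K(K-1)/2$, when
$$T\gtrsim K+L^{1+p}c^p\max_{i\ge2}\,i^{1+p}\Delta_{(i)}^{-p}.$$
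Since $\sum_{i\ge2}i^{-1-p}\le1/p$, the last term is at least $pL^{1+p}B$ on every instance. With equal gaps it is of order $K^pL^{1+p}B$. Theorem 4.2 gives the same exponent from $T\asymp K+LB$ onwards. Below that budget, the exponent is multiplied by $(T/(LB))^2$. The simple regret bound also drops the factor $(\log K)^\beta$ that appears for R-SR.

**Remark 4.3 (Known $c$).** If both $c$ and $\beta$ are known, there is no trade-off. Use a single test with fund $T/24$ that watches all checkpoints, and replace the existence of a witness by the condition
$$M_r-v_r\le2(1+p)\,c\,n_r^{-1/p}.$$
The error bound of Theorem 4.1 then holds for all $T\ge\max\{96K,CB\}$.

## 5 Lower Bounds

The algorithms in this section may be randomized.

**Minimum Time Budget.** Both thresholds in Theorem 4.2 are necessary, even without noise.

**Theorem 5.1.** Fix $\beta>1$, a budget $T$ and an algorithm.

1. If $K\ge8$, there is a deterministic SRB satisfying Assumptions 2.1 and 2.2 with exponent $\beta$ such that $T\ge B/C$ and $e_T\ge1/2$.
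2. If $K$ is large enough in terms of $\beta$, there is a deterministic SRB satisfying Assumption 2.1, and Assumption 2.2 with a pair $(c',\beta')$, such that
$$T\ge(\ell\ln\ell)^{1/\beta'}B'/C\qquad\text{and}\qquad e_T\ge1/2.$$
Here $B'$ is the index $B$ computed with $(c',\beta')$, and $\beta'\to\beta$ uniformly as $K\to\infty$.

Part 1 is essentially the budget bound of Mussi et al. (2024), and we include a short proof for completeness. Part 2 shows that the iterated logarithms are unavoidable even if the exponent is known to lie in an arbitrarily short fixed open interval.

**Error Probability Lower Bound.** The exponent $\Psi$ is optimal for every value of the ratio $T/B\ge1$.

**Theorem 5.2.** Fix $\beta>1$, $\sigma>0$, $K\ge2$, a budget $T$ and $B_0\in(0,T]$. Consider any algorithm, which may depend on all of these. There is a Gaussian SRB with variance $\sigma^2$, satisfying Assumptions 2.1 and 2.2 with exponent $\beta$ and with $B=B_0$, on which
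$$e_T\ge\tfrac14\exp(-C\Psi).$$

The factor $L^3$ arises as follows. For some $i$, the arm ranked $i$-th receives only about $T/(iL)$ pulls. This arm could be climbing linearly for about $B/i$ pulls and finish on top. The information about such a climb grows with the cube of the number of pulls.

## 6 Related Works

The closest work is Mussi et al. (2024), whose model and assumptions we keep. We know of no later improvement of their fixed-budget guarantees.

For noiseless convergent sequences, Jamieson and Talwalkar (2016, Theorem 1) analyze successive halving. Under Assumption 2.2, their budget is of order $L(K+c^p\max_ii\Delta_{(i)}^{-p})$. Their technique thus already removes the power of $K$ from the requirement of R-SR, and we do not claim that step as new. Our contribution is the range of budgets below $LB$, where concavity is used to allocate time among phases, together with the matching lower bounds.

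Li et al. (2020) treat deterministic rising arms, and Cella et al. (2021) assume a known parametric form. Blum and Ravichandran (2025) and Blum et al. (2025) study approximation ratios for deterministic concave arms, and the latter also identify the best arm on benign instances. Slope-based optimism for regret minimization appears in Heidari et al. (2016) and Metelli et al. (2022). Amichay and Mansour (2025) study regret under noisy linear drifts.

Our lower bounds build on two known devices. Theorem 5.1 hides one arm that keeps rising among arms that flatten, as in Blum and Ravichandran (2025) and Mussi et al. (2024), and does so at many scales at once. Theorem 5.2 uses the harmonic pigeonhole argument of Carpentier and Locatelli (2016), with a slow ramp in place of a shifted mean.

## 7 Discussion and Conclusions

We have determined the smallest sufficient budget for BAI in SRBs with polynomial increments, and the optimal error exponent at every larger budget, with and without knowledge of $\beta$. Optimality is in the minimax sense, up to constants depending on $\beta$ and the prefactor $8KL$. The results are statistical. We have not optimized the constants, analyzed the running time of the three-variable search for a witness, or run experiments. A practical version of R-EH is a natural next step.

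## A Proofs and Derivations

### A.1 Proofs of Section 3

**Proof of Lemma 3.1.** For $2n<l\le3n$, let $g_l=(\mu_i(l)-\mu_i(l-n))/n$. This is the average of $\gamma_i(l-n),\dots,\gamma_i(l-1)$. Hence $0\le g_l\le\gamma_i(n)\le cn^{-\beta}$, and $\gamma_i(t)\le g_l$ for $t\ge l$. Therefore
$$0\le\mu_i(T)-\mu_i(l)=\sum_{t=l}^{T-1}\gamma_i(t)\le\int_0^\infty\min\{g_l,cx^{-\beta}\}\,dx=(1+p)(c^pg_l)^{1/(1+p)}.$$
The average of the $g_l$ is $\bar\gamma_i(n)$, which proves the bounds on $\bar\gamma_i(n)$. Averaging the display over $l$ and applying Jensen's inequality bounds $\mu_i(T)-\bar\mu_i(n)$ as claimed. Substituting $\bar\gamma_i(n)\le cn^{-\beta}$ gives the last inequality. ∎

### A.2 Proofs of Section 4

**Lemma A.1.** If $T\ge96K$, the $L$ phases use at most $T/2$ pulls.

*Proof.* Every phase ends, since acceptance by test $j$ requires $k_rn\le F_j$. A phase that ends at checkpoint $n$ uses at most $3k_rn$ pulls. This checkpoint is either $\lceil N_r\rceil$ or twice the checkpoint that some test has stored for phase $r$. Since $\sum_rk_r\le4K$, the total is at most
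$$3\sum_rk_r\lceil N_r\rceil+6\sum_jF_j\le\frac T8+12K+\frac T4\le\frac T2.\qquad∎$$

For $0<\theta\le1/8$, let $\mathcal E(\theta)$ be the following event. For every $r$, every $n=2^t\lceil N_r\rceil$ and every arm $i$ that receives at least $3n$ pulls, both $Y_i(n)$ and $\hat\mu_i(n)$ are within $\theta D_r$ of their noiseless versions.

**Lemma A.2.** $\mathbb P(\mathcal E(\theta)^c)\le8KLe^{-a}$, where $a=\theta^2T/(96\sigma^2LH_2)$.

*Proof.* Fix an arm and a block of $n$ of its pulls. Whether a round belongs to the block is determined before its reward is seen, and at most $n$ rounds belong to it. By the subgaussian Azuma–Hoeffding inequality, the probability that the block is completed with an average error above $\theta D_r$ is at most $2\exp(-n\theta^2D_r^2/(2\sigma^2))$.

Since $k_rD_r^{-2}\le2H_2$, this is at most $2e^{-2^ta}$. A union bound gives $4KL\sum_{t\ge0}e^{-2^ta}$, which is at most $8KLe^{-a}$ if $e^{-a}\le1/2$. Otherwise the claim is trivial. ∎

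**Consequences of $\mathcal E(\theta)$.** We work on this event for the rest of the subsection. Among any $k_r/2+1$ arms, one has gap at least $D_r$. Every cut-off in phase $r$ is therefore at most $\mu^*-7D_r/8$. As $D_r$ is non-increasing in $r$, every record of phase $r$ satisfies
$$d_r:=\mu^*-v_r\ge7D_r/8.\tag{1}$$
In particular, its levels have error at most $d_r/7$. Along a list, $d_r$ is non-increasing.

**Proof of Theorem 4.1.** Take $\theta=1/8$. If $i^*$ is active in phase $r$, its level at every checkpoint is at least $\mu^*-5D_r/8$, by monotonicity. By (1), this exceeds the cut-off, so $i^*$ is never rejected. Apply Lemma A.2. ∎

From now on, Assumption 2.2 holds. Define the *weight* of a record as $w_r=k_r(c/d_r)^p$. The sets of ranks $\{i:k_r/4+1<i\le k_r/2+1\}$ are disjoint. Each has at least $k_r/4$ elements, all with gap at most $D_r$. By (1), every list thus satisfies
$$\sum_mw_m\le W:=4(8/7)^pB.\tag{2}$$

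Call a record *critical* if $i^*$ is active and its level is at most $v_r$. A critical record satisfies
$$\mu^*-\bar\mu_{i^*}(n_r)\ge6d_r/7,\qquad M_r-v_r\le8d_r/7.\tag{3}$$

Call a record *late* if $(1+p)cn_r^{-1/p}<d_r/4$, and *early* otherwise. An early record satisfies
$$k_rn_r\le(4+4p)^pw_r.\tag{4}$$
At a late record with $i^*$ active, Lemma 3.1 gives $M_r\ge\mu^*-d_r/4-d_r/7$, and so
$$M_r-v_r\ge d_r/2.\tag{5}$$

Call test $j$ *reliable* if, for every $r$ and every checkpoint of phase $r$ that it watches, all slopes have error at most $k_rD_r/(8\tau_j)$. By (1), this error is at most $k_rd_r/(7\tau_j)$.

In the next two lemmas, we fix a reliable test $j$ and write $\tau=\tau_j$ and $G=G_j(p)$. All lists consist of records from checkpoints that this test watches.

**Lemma A.3 (Critical records have witnesses).** Let $C_0=2(4+4p)^{1+p}$. If $G\ge C_0W$, every list whose last record is critical has a $j$-witness.

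*Proof.* Let $r$ be the last phase of the list. Take $z=v_r+3d_r\ge\mu^*$, $A=C_0c^p$ and $q=p$.

Condition (W1) follows from (3). Since $z-v_m\ge d_m$, the left side of (W3) is at most $C_0W\le G$. Condition (W4) holds because $A^{1/p}\ge c$ and
$$s_m\le cn_m^{-\beta}+\frac{k_md_m}{7\tau}.\tag{6}$$

For (W2), Lemma 3.1 and (3) give $c^p\bar\gamma_{i^*}(n_r)\ge\big(6d_r/(7+7p)\big)^{1+p}$. Also, $Ak_rd_r^{-p}=C_0w_r\le\tau$. Hence
$$As_r\ge A\bar\gamma_{i^*}(n_r)-\frac{Ak_rd_r}{7\tau}\ge\Big(2\big(\tfrac{24}7\big)^{1+p}-\tfrac17\Big)d_r^{1+p}\ge(3d_r)^{1+p}.\qquad∎$$

**Lemma A.4 (Witnessed lists are cheap).** Suppose that $y:=G/W\ge1$. Let $\lambda=e\ln\ell$ for a low test and $\lambda=\ell$ otherwise, and put $\Lambda=\lambda\ln\lambda$. Consider a list such that $i^*$ is active at each record and each initial segment has a $j$-witness. Its cost is at most
$$C\big[\tau+G\Lambda^{1/\beta}\big]\,\frac{(1+\ln y)^2}{y^{1/(1+p)}}.$$
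If $\beta$ is given, the term $G\Lambda^{1/\beta}$ can be omitted.

*Proof.* By (2) and (4), the early records cost at most $CW\le C\tau/y$. It remains to treat the late records.

*Step 1: the cost of one late record.* For a late record $r$, fix a witness $(z,A,q)$ of the initial segment ending at $r$. By (W1) and (5), $z\ge\mu^*$. By (W2), $s_r>0$. Define
$$R_r=\frac{d_r^{1+p}}{c^ps_r},\qquad \rho_r=\frac{z-v_r}{d_r}\ge1,\qquad Q_r=A(z-v_r)^{-q}\Big(\frac{d_r}c\Big)^p.$$
Then (W2) reads
$$Q_r\ge\rho_rR_r.\tag{7}$$
For $m\le r$, we have $(z-v_r)/(z-v_m)\ge d_r/d_m$, because $z\ge\mu^*$ and $d_m\ge d_r$. So (W3) gives
$$Q_r\sum_{m\le r}w_m\Big(\frac{d_r}{d_m}\Big)^{q-p}\le G_j(q)\le\tau.\tag{8}$$
Keeping only $m=r$ and using (7), we get $R_rw_r\le\tau$, that is,
$$k_rd_r\le\tau s_r.\tag{9}$$
By (6) and (9), $s_r\le2cn_r^{-\beta}$. Equivalently,
$$k_rn_r\le(2R_r)^{1/\beta}w_r.\tag{10}$$

*Step 2: witnesses with $q\le p$.* Let $W_r=\sum_{m\le r}w_m$. For these records, (7) and (8) give $R_r\le\tau/W_r$. By (10), their total cost is at most
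$$(2\tau)^{1/\beta}\sum_rw_rW_r^{-1/\beta}\le(2\tau)^{1/\beta}\int_0^Wx^{-1/\beta}dx\le C\tau y^{-1/(1+p)}.$$
This completes the proof when $\beta$ is given.

*Step 3: witnesses with $q>p$.* For these witnesses, $G_j(q)\le G$. For an integer $h\ge1$, let $S_h$ be the set of such late records with $e^h\le R_r<e^{h+1}$. We claim that
$$\sum_{r\in S_h}w_r\le CG(\lambda+h)\,h\,e^{-h}.\tag{11}$$

Let $a$ be the first record of $S_h$, and put $u_r=\ln(d_a/d_r)\ge0$ for $r\in S_h$. We need two facts.

First, (10) gives $T/(24L)\le k_an_a\le2e^{h+1}w_a$, while $w_r\le\tau/R_r\le Te^{-h}$. Thus
$$e^{pu_r}=\frac{w_r}{w_a}\cdot\frac{k_a}{k_r}\le48eL\,2^L,\qquad\text{so}\qquad u_r\le CL.\tag{12}$$

Second, $w_r/w_m=2^{m-r}e^{p(u_r-u_m)}$. This implies:

$(\ast)$ Any set of records of $S_h$ whose values $u_r$ lie in an interval of length one has total weight at most $2e^p$ times the weight of its first record.

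We split $S_h$ into two types. Note that $Q_r\ge e^h$ by (7).

*Type I: $u_r\le6\ln Q_r$.* By (8), $w_r\le G/Q_r\le G\min\{e^{-h},e^{-u_r/6}\}$. By $(\ast)$, these records have total weight at most
$$2e^pG\sum_{t=0}^\infty\min\{e^{-h},e^{-t/6}\}\le CGhe^{-h}.$$

*Type II: $u_r>6\ln Q_r$.* Let $(z,A,q)$ be the witness of $r$. By (7), $\rho_r\le Q_r<d_a/d_r$. Hence $z-\mu^*<d_a$, and so $z-v_a<2d_a$. By (9) at record $a$, the last term of (W4) for $m=a$ is at most $s_a/2$. Therefore $A\ge n_a(n_as_a/2)^q$.

Since $a$ is late, $n_a\ge(c/d_a)^p$, and hence $n_as_a\ge d_a/R_a$. Substituting in the definition of $Q_r$ gives
$$Q_r\ge e^{(q-p)u_r}(2\rho_rR_a)^{-q}\ge e^{(q-p)u_r}Q_r^{-3q},$$
where we used $2\rho_rR_a\le2e\rho_rR_r\le2eQ_r\le Q_r^3$. Taking logarithms,
$$(q-p)u_r\le(1+3p)\ln Q_r+3(q-p)\ln Q_r.$$
The last term is at most $(q-p)u_r/2$. Thus $(q-p)u_r\le(2+6p)\ln Q_r$.

Put $\xi=1/((2+6p)h)$. If $m\in S_h$, $m\le r$ and $u_m\ge(1-\xi)u_r$, then
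$$Q_r(d_r/d_m)^{q-p}=Q_re^{-(q-p)(u_r-u_m)}\ge Q_r^{1-1/h}\ge e^{h-1}.$$
By (8), these records $m$ have total weight at most $Ge^{1-h}$. Apply this with $r$ the last type II record whose value $u_r$ lies in a given interval $((1-\xi)u,u]$. It follows that the type II records in this interval weigh at most $Ge^{1-h}$. By covering, those in any interval $(U,U']$ weigh at most
$$Ge^{1-h}\big(1+\xi^{-1}\ln(U'/U)\big).\tag{13}$$

By (12), all type II records have $6<u_r\le CL$. If the test is not low, (13) on this interval proves (11).

If the test is low, then $G\ge T/\ell$, and every late record has $w_r\le k_rn_r\le\ell T/L$. Let $U=L/(\ell^2e^h)$. By $(\ast)$, the records with $6<u_r\le U$, if there are any, weigh at most $CU\ell T/L\le CGe^{-h}$. For the others, apply (13) with $\ln(CL/U)\le C(\ln\ell+h)$. This proves (11) for low tests.

*Step 4: summation.* Let $h_0=\lceil\ln(y\Lambda)\rceil\ge1$. By (2) and (10), the late records with $R_r<e^{h_0}$ cost at most
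$$C(y\Lambda)^{1/\beta}W=CG\Lambda^{1/\beta}y^{-1/(1+p)}.$$
By (10) and (11), the sets $S_h$ with $h\ge h_0$ cost at most
$$CG\sum_{h\ge h_0}(\lambda+h)\,h\,e^{-h/(1+p)}\le CG(\lambda+h_0)\,h_0\,(y\Lambda)^{-1/(1+p)}.$$
Finally, $h_0\le3(1+\ln y)\ln\lambda$, so $(\lambda+h_0)h_0\le12(1+\ln y)^2\Lambda$. Adding the contributions proves the lemma. ∎

**Proof of Theorem 4.2.** Suppose that $T\ge C_1\phi(p)B$. The constant $C_1$ is chosen below, and until then the constants $C$ do not depend on it. Put
$$\kappa=\min\Big\{L,\frac{T}{C_1B}\Big\}\ge\min\{L,\phi(p)\}\ge1.$$
Let $j\ge1$ satisfy $\kappa<2^j\le2\kappa$, and work on $\mathcal E(\theta)$ with $\theta=2^j/(384L)\le1/8$.

*Every checkpoint is watched by a reliable test among $\{0,j\}$.* At checkpoint $n$ of phase $r$, each slope has error at most
$$\frac{2\theta D_r}{n}=\frac{k_rD_r}{8\tau_j}\cdot\frac{N_r}{n}.$$
So test $j$ is reliable. If $2^j>\ell$, it watches every checkpoint. If $2^j\le\ell$, it watches the low ones. In that case the error at high checkpoints is at most $k_rD_r/(8T)$, so test $0$ is reliable too.

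*The funds suffice.* Both $G_0(p)$ and $G_j(p)$ are at least $C_1B/2$. Hence $y\ge C_1/C$ for both tests. We check that the bracket in Lemma A.4 is at most $C$ times the fund of the test.

- For test $0$, the bracket is at most $2T=96F_0$.
- For test $j$ with $\beta$ given, the bracket is $2^{-j}T\le CF_j$.
- For test $j$ with $\beta$ not given, we have $\lambda\le C2^j$. This is immediate if $2^j>\ell$. For a low test, it follows from $2^j>\min\{L,\ell^{1/\beta}\}\ge(\ln\ell)/\beta$. The bracket is therefore at most $C2^{-j}T(j2^j)^{1/\beta}$, which is at most $CF_j$ because $\beta>1$.

Since $(1+\ln y)^2y^{-1/(1+p)}\to0$, we can fix $C_1$ so large that, for both tests, $y\ge C_0$ and the bound of Lemma A.4 is at most the fund.

*The optimal arm survives.* Suppose that $i^*$ is rejected at some checkpoint. The current record is then critical. Take a reliable test among $\{0,j\}$ that watches this checkpoint. By Lemma A.3, its candidate list has a witness. Each shorter initial segment also has one, because it was accepted earlier. By Lemma A.4, the cost of the candidate is within the fund. The test therefore accepts and the phase continues, a contradiction.

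Thus $e_T\le\mathbb P(\mathcal E(\theta)^c)$. Lemma A.2 and $\theta\ge\kappa/(384L)$ give the error bound. If $\sigma=0$, the event $\mathcal E(\theta)$ holds almost surely.

By Lemma A.1, the recommended arm is pulled at least $\lceil T/2\rceil$ times. Hence
$$r_T\le e_T+\mu^*-\mu_{i^*}(\lceil T/2\rceil)\le e_T+c(T/2)^{1-\beta}.\qquad∎$$

**Proof of Remark 4.3.** Lemma A.1 still applies. Work on $\mathcal E(1/8)$. By (3) and Lemma 3.1, a critical record has $M_r-v_r\le\frac43(1+p)cn_r^{-1/p}$, so it meets the new condition. By (5), a record that meets the condition while $i^*$ is active is early. By (2) and (4), any list of such records costs at most $CB$, which is within the fund when $T/B$ is large enough. The test therefore accepts at every critical record, and $i^*$ survives. ∎

### A.3 Proofs of Section 5

A *ramp* with start $x$, rise $\delta$ and real length $t>0$ is the curve
$$\mu(n)=x+\delta\min\{n/t,1\}.$$
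It satisfies Assumption 2.1. Its increments are at most $\delta/t$ and vanish for $n\ge t$. It therefore satisfies Assumption 2.2 with constant $c$ and exponent $1+1/q$ whenever
$$c^q\ge t\,\delta^q.\tag{14}$$

**Lemma A.5.** Let $\nu$ be a deterministic instance, and let $\pi$ be a distribution on the arms with all $\pi_i\le1/4$. For each $i$ with $\pi_i>0$, let $\nu^{(i)}$ be an instance with optimal arm $i$. Suppose that $\nu^{(i)}$ differs from $\nu$ only at pulls $n>n_i$ of arm $i$, where $n_i\ge4T\pi_i$. Then every algorithm has $e_T\ge1/2$ on some $\nu^{(i)}$.

*Proof.* Run the algorithm on $\nu$ and $\nu^{(i)}$ with the same internal randomness. The runs coincide unless $N_{i,T}>n_i$ under $\nu$. By Markov's inequality,
$$\sum_i\pi_i\,\mathbb P_{\nu^{(i)}}(\hat I=i)\le\sum_i\pi_i\Big(\frac{\mathbb E_\nu N_{i,T}}{n_i}+\mathbb P_\nu(\hat I=i)\Big)\le\frac14+\frac14.\qquad∎$$

**Proof of Theorem 5.1, part 1.** In $\nu$, every arm is a ramp with start $0$, rise $1/4$ and length $4T/K$. In $\nu^{(i)}$, arm $i$ instead has rise $1/2$ and length $8T/K\le T$. All gaps in $\nu^{(i)}$ equal $1/4$. By (14), we may take $c^p=2^{3-p}T/K$, which gives $B\le2^{p+3}T$. Apply Lemma A.5 with $\pi$ uniform. ∎

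**Proof of Theorem 5.1, part 2.** Let $J=\lfloor\ell\ln\ell/8\rfloor$ and $\omega=4TJ^{-1-1/\beta}$. For $m=1,\dots,J$, define
$$u_m=\sqrt{\ln K}\,\Big(1+\frac1{\ln J}\Big)^m,\qquad d_m=\frac{e^{-u_m}}4,\qquad K_m=\lceil Ke^{-pu_m}\rceil,\qquad b_m=\frac{\omega e^{pu_m}}K.$$
Since $J/\ln J\sim(\ln\ln K)/8$, we have $u_J\le(\ln K)^{3/4}$ for large $K$. Thus, for large $K$,
$$J\ge4,\qquad e^{pu_J}\le\sqrt K,\qquad p(u_{m+1}-u_m)\ge1,\qquad\sum_mK_m\le K.$$
It follows that
$$\omega\le K_mb_m\le2\omega,\qquad b_r\sum_{m>r}K_m\le2\omega.\tag{15}$$

*The instances.* In $\nu$, group $m$ consists of $K_m$ ramps with start $1/2-2d_m$, rise $J^{-1/(1+p)}d_m$ and length $J^{1/\beta}b_m$. Their slope is $d_m/(Jb_m)$. All other arms are identically zero.

For an arm $i$ in group $r$, the instance $\nu^{(i)}$ lets this arm continue with the same slope up to length $3Jb_r$. This length is at most $12T/\sqrt K\le T$. The arm rises by $3d_r$ and ends at $1/2+d_r$, so it is optimal. Every other arm of group $m$ has gap at least $\max\{d_m,d_r\}$. The zero arms have gap at least $1/2$.

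Put $\pi_i=1/(JK_r)$ for $i$ in group $r$. By (15), $J^{1/\beta}b_r\ge4T\pi_i$. Lemma A.5 gives an arm $i$, say in group $r$, such that $e_T\ge1/2$ on $\nu^{(i)}$.

*The parameters of $\nu^{(i)}$.* Set
$$q=p+\frac{\ln J}{u_r},\qquad \beta'=1+\frac1q,\qquad (c')^q=A:=\frac{3^{1+q}\,\omega}{4^qK}.$$
Then $Ad_m^{-q}=3^{1+q}b_mJ^{u_m/u_r}$ for every $m$.

For arm $i$, condition (14) reads $A\ge3Jb_r(3d_r)^q$, and it holds with equality. For the other arms of group $m$, it reads $Ad_m^{-q}\ge b_mJ^{(p-q)/(1+p)}$, and it holds because $q\ge p$. So $\nu^{(i)}$ satisfies Assumption 2.2 with $(c',\beta')$.

*The index $B'$.* We sum separately over the zero arms, the groups $m\le r$ and the groups $m>r$. By (15),
$$B'\le3^{1+q}\,\omega\Big(1+2\sum_{m\le r}J^{u_m/u_r}+2J\Big).$$
We have $u_{r-t}/u_r\le(1+t/\ln J)^{-1}$. The term with $m=r-t$ is therefore at most

- $Je^{-t/2}$ if $t\le\ln J$;
- $\sqrt J$ if $\ln J<t\le\ln^2J$;
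- $e$ if $t>\ln^2J$.

These terms sum to $O(J)$. Hence $B'\le C\omega J\le CTJ^{-1/\beta}$.

Finally, $0\le q-p\le\ln J/\sqrt{\ln K}$. So $\beta'\to\beta$, and
$$(\ell\ln\ell)^{1/\beta'}\le(\ell\ln\ell)^{1/\beta+(q-p)}\le CJ^{1/\beta}.$$
This gives $(\ell\ln\ell)^{1/\beta'}B'\le CT$. ∎

**Proof of Theorem 5.2.** Let $a=\max\{1,2/p\}$. Put $\delta_1=0$ and $\delta_i=\frac14(i/K)^a$ for $i\ge2$.

*The instances.* In $\nu^{(1)}$, arm $m$ has constant mean $1/2-\delta_m$. This instance satisfies Assumption 2.2 for every $c>0$, so we may choose $c$ such that $B=B_0$.

For $i\ge2$, the instance $\nu^{(i)}$ replaces arm $i$ by a ramp with start $1/2-\delta_i$, rise $2\delta_i$ and length
$$t_i=\frac{B_0}{2^{p+1}i}\le T.$$
Arm $i$ is then optimal, and arm $m\ne i$ has gap $\delta_i+\delta_m$. For $\eta\in\{2,p\}$ we have $a\eta\ge2$, so
$$H_{1,\eta}\le\delta_i^{-\eta}\Big(i-1+\sum_{m>i}\frac{i^2}{m^2}\Big)\le2i\,\delta_i^{-\eta}.$$
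Choose $c^p=B_0/H_{1,p}$. Then $B=B_0$ and $c^p\ge t_i(2\delta_i)^p$, so (14) holds. Moreover,
$$H_2\le2H_{1,2}\le4i/\delta_i^2.\tag{16}$$

*A rarely pulled arm.* Write $\mathbb P_i$ for the law of the run on $\nu^{(i)}$. If $\mathbb P_1(\hat I\ne1)\ge1/4$, then $\nu^{(1)}$ proves the theorem. Assume otherwise.

Since $\sum_{i=2}^K1/i\ge L/4$, some $i\ge2$ has $\mathbb E_1N_{i,T}\le4T/(iL)$. Put $\bar n=16T/(iL)$. By Markov's inequality, the event
$$E=\{\hat I=1,\ N_{i,T}\le\bar n\}$$
satisfies $\mathbb P_1(E)\ge1/2$.

*Change of measure.* Let $\widetilde{\mathbb P}$ be the law of the run on the Gaussian bandit that agrees with $\nu^{(i)}$ on the first $\lfloor\bar n\rfloor$ pulls of arm $i$, and with $\nu^{(1)}$ elsewhere. This auxiliary bandit need not be rising. We have $\widetilde{\mathbb P}(E)=\mathbb P_i(E)$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_1\|\widetilde{\mathbb P})\le\sum_{n\le\bar n}\frac{\big(2\delta_i\min\{n/t_i,1\}\big)^2}{2\sigma^2}\le\frac{32\,T\delta_i^2}{\sigma^2\,iL}\min\Big\{1,\frac{2^{p+5}T}{LB_0}\Big\}^2\le C\Psi.$$
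The last step uses (16), with $\Psi$ evaluated on $\nu^{(i)}$. By the data-processing inequality,
$$\mathrm{KL}(\mathbb P_1\|\widetilde{\mathbb P})\ge\mathbb P_1(E)\ln\frac1{\widetilde{\mathbb P}(E)}-\ln2.$$
Since $\mathbb P_1(E)\ge1/2$, we obtain $\mathbb P_i(E)\ge\frac14e^{-2C\Psi}$. On $E$, the recommendation is wrong for $\nu^{(i)}$, which proves the theorem. ∎
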